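\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{asmp}{Assumption}
\newtheorem{rem}{Remark}
\def\cA{{\mathcal A}}\def\cE{{\mathcal E}}\def\cI{{\mathcal I}}
\def\cJ{{\mathcal J}}\def\cK{{\mathcal K}}\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}\def\cW{{\mathcal W}}\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}\def\rd{{\mathrm d}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Exact Data-Dependent Range of the Penalty Parameter in a Three-Block ADMM for Convex Composite Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

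\begin{abstract}
The generalized modified $3$-block alternating direction method of multipliers (ADMM) of Chang, Chen and Liu [arXiv:1807.02067] minimizes the sum of a convex quadratic function with Hessian $\cQ$ and a nonsmooth convex function subject to $\cA x=b$. It is a realization of Davis--Yin splitting, and its convergence theory bounds the penalty parameter $\sigma$ in terms of $\lambda_{\max}(\cQ)$ alone. In this paper, for every pair $(\cA,\cQ)$ and every relaxation factor $\rho\in(0,2)$, we give an explicit threshold $\sigma_*$ such that the method converges for every nonsmooth term whenever $\sigma<\sigma_*$. The threshold is unchanged when the pair is replicated, and for every $\sigma\ge\sigma_*$ the method fails on a problem built from two copies of the pair. It is never smaller than the known bound, and it can be larger by an arbitrary factor, also in the unrelaxed and over-relaxed cases. The proof constructs one Zames--Falb multiplier, depending only on $\rho$, that is optimal for all data simultaneously.
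\end{abstract}

\section{Introduction}

Convex composite quadratic programming asks for a minimizer of a convex quadratic function plus a nonsmooth convex function over an affine set. It includes convex quadratic semidefinite programming and, in particular, weighted nearest correlation matrix problems. Its dual has three blocks of variables coupled by one linear equation, which invites the use of ADMM-type algorithms.

The direct extension of ADMM to three blocks may diverge \cite{CHYY}. Chang et al.\ \cite{CLL} proposed a convergent variant for the semidefinite case in which the subproblem of the quadratic block is skipped. Chang, Chen and Liu \cite{CCL} identified this variant with the $3$-operator splitting of Davis and Yin \cite{DY}, extended it to the composite model, and added a relaxation factor $\rho$. Let $L$ be the largest eigenvalue of the Hessian $\cQ$. Their main theorem gives convergence when the penalty parameter satisfies $\sigma L<2$ and $\sigma L<4-2\rho$. The first restriction can be dropped by later results of Dao and Phan \cite{DP} and of Arag\'on-Artacho and Torregrosa-Bel\'en \cite{AT}.

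These conditions take no account of the position of $\cQ$ relative to the constraint $\cA x=b$, although such structure is known to help related methods. Condat et al.\ \cite{CKCH} showed that a quadratic smooth term permits more relaxation in forward--backward splitting and in several primal--dual methods. For the forward--Douglas--Rachford method of Brice\~no-Arias \cite{BA}, which evaluates the gradient at feasible points, Davis \cite{Da} observed that only the curvature along the constraint matters. The algorithm of \cite{CCL} evaluates the gradient at infeasible points, and we shall see that this curvature does not suffice to control it. We are thus led to ask which values of $\sigma$ are safe for a given pair $(\cA,\cQ)$.

Our tool is the class of multipliers of O'Shea, Zames and Falb \cite{OS,ZF}; see \cite{WB} for discrete time and \cite{SK} for gradient mappings. Lessard, Recht and Packard \cite{LRP} brought these multipliers into the analysis of optimization algorithms. Kharitenko and Scherer \cite{KS} proved that the multiplier test is exact for stable systems with slope-restricted nonlinearities once the system is replicated, and we borrow their idea of using copies. Their result does not evaluate the stability threshold. In general, that threshold cannot be read off from linear instances, because the discrete-time Kalman conjecture is false \cite{HCS}.

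In this paper, we show that for the algorithm of \cite{CCL} linear instances are nevertheless the worst ones, and we evaluate the threshold. For each $(\cA,\cQ)$ and each $\rho\in(0,2)$, the explicit matrix inequality \eqref{cond} below is necessary and sufficient for convergence on all problems built from any number of copies of $(\cA,\cQ)$. Two copies suffice for necessity. For a single copy, the inequality is sufficient and locates the largest safe $\sigma$ within a factor of $4/3$. We also obtain a residual rate, and linear convergence for piecewise linear-quadratic problems, on the whole range.

The rest of the paper is arranged as follows. Section \ref{prel} recalls the problem and the algorithm. Section \ref{thr} defines the threshold and compares it with the known bound. Section \ref{freq} constructs the multiplier. Section \ref{main} proves the main theorem, and Section \ref{concl} concludes.

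\section{Preliminaries}\label{prel}

\subsection{Basic Concepts}

Let $\cX$ and $\cY$ be finite dimensional Euclidean spaces. We write $\iota_V$ and $\Pi_V$ for the indicator function of a closed convex set $V$ and the projection onto it. Linear operators are extended to the complexification $\cX_{\mathbb C}$, whose inner product is written $x^*x'$.

Let $\cW_+$ be the set of functions $f(\omega)=\sum_{j\in\mathbb Z}f_je^{ij\omega}$ with $f_j\ge0$ and $\sum_jf_j<\infty$. This set is closed under sums, products and complex conjugation, and its elements satisfy $|f|\le f(0)$. If $f\in\cW_+$ and $f(0)<1$, then $1/(1-f)\in\cW_+$.

For nonnegative sequences $(a_j)_{j\ge1}$ we use the inequalities of Carlson \cite{Ca} and Hardy \cite{HLP}:
$$
\Big(\sum_j a_j\Big)^4\le\pi^2\sum_j a_j^2\sum_j j^2a_j^2,\qquad
\sum_j\Big(\sum_{l\ge j}a_l\Big)^2\le4\sum_j j^2a_j^2 .
$$
Applied to the sine series of a real, odd, $2\pi$-periodic Lipschitz function $f$, the first one gives
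\begin{equation}\label{carlson}
\Big(\sum_{j\in\mathbb Z}|f_j|\Big)^2\le2\,\|f\|_{L^2(0,\pi)}\,\|f'\|_{L^2(0,\pi)} .
\end{equation}

\subsection{The Convex Composite Quadratic Programming Problem}

Let $\theta:\cX\to(-\infty,\infty]$ be closed, proper and convex, with conjugate $\theta^*$. Let $\cQ\neq0$ be self-adjoint and positive semidefinite on $\cX$, put $L:=\lambda_{\max}(\cQ)$, and let $\cA:\cX\to\cY$ be linear and surjective. We consider
\begin{equation}\label{P}
\min_x\big\{\theta^*(x)+\tfrac12\langle x,\cQ x\rangle+\langle c,x\rangle\ \big|\ \cA x=b\big\}
\end{equation}
and its dual
\begin{equation}\label{D}
\min_{w,y,z}\big\{\tfrac12\langle w,\cQ w\rangle-\langle b,y\rangle+\theta(-z)\ \big|\ -\cQ w+\cA^*y+z=c\big\}.
\end{equation}
Every solution of the Karush--Kuhn--Tucker (KKT) system
\begin{equation}\label{KKT}
\cQ w=\cQ x,\qquad \cA x=b,\qquad x\in\partial\theta(-z),\qquad \cA^*y+z-\cQ w=c
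\end{equation}
provides solutions of both problems.

\begin{asmp}\label{ass}
The system \eqref{KKT} has a solution.
\end{asmp}

This holds under the hypotheses of \cite{CCL}, namely that \eqref{P} is solvable and that $\cK:=\{x\mid\cA x=b\}$ meets the relative interior of $\dom\theta^*$.

\subsection{The Generalized Modified $3$-Block ADMM}

\begin{algo}[\cite{CCL}]\label{alg}
Let $\sigma>0$, $\rho\in(0,2)$, $x^0\in\cX$ and $-z^0\in\dom\theta$. For $k=0,1,\ldots$, compute
\begin{align*}
w^{k+1}&:=x^k,\\
y^{k+1}&:=\argmin_y\big\{\langle\cA x^k-b,y\rangle+\tfrac\sigma2\|\cA^*y+z^k-\cQ w^{k+1}-c\|^2\big\},\\
z^{k+1}&:=\argmin_z\big\{\theta(-z)+\langle z,x^k\rangle+\tfrac\sigma2\|z-(1-\rho)z^k+\rho(\cA^*y^{k+1}-\cQ w^{k+1}-c)\|^2\big\},\\
x^{k+1}&:=x^k+\sigma\big(z^{k+1}-(1-\rho)z^k+\rho(\cA^*y^{k+1}-\cQ w^{k+1}-c)\big).
\end{align*}
\end{algo}

We recall the splitting form found in \cite{CCL}. Put $v^k:=-\sigma z^k$ and $u^k:=x^k+v^k$. The optimality condition for $y^{k+1}$ says that
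$$
x^k+\sigma(\cA^*y^{k+1}+z^k-\cQ x^k-c)=\Pi_\cK\big(x^k-v^k-\sigma(\cQ x^k+c)\big),
$$
and the one for $z^{k+1}$ says that $x^{k+1}\in\partial\theta(-z^{k+1})$. Hence Algorithm \ref{alg} is equivalent to
\begin{equation}\label{rec}
u^{k+1}=u^k+\rho\big[\Pi_\cK\big(x^k-v^k-\sigma(\cQ x^k+c)\big)-x^k\big],\qquad v^{k+1}\in\sigma\partial\theta^*(x^{k+1}).
\end{equation}
Let $\cJ:=(\cI+\sigma\partial\theta^*)^{-1}$. For $k\ge1$ we have $x^k=\cJ(u^k)$ and $u^{k+1}=(1-\rho)u^k+\rho\Gamma(u^k)$, where
$$
\Gamma(u):=u-\cJ(u)+\Pi_\cK\big(2\cJ(u)-u-\sigma(\cQ\cJ(u)+c)\big)
$$
is the Davis--Yin operator. It is continuous, and its fixed points are the vectors $x-\sigma z$ coming from solutions of \eqref{KKT}. Thus \cite[Theorem 3.3]{AT} yields the following result, which we quote only for comparison.

\begin{prop}\label{known}
Under Assumption \ref{ass}, Algorithm \ref{alg} converges to a solution of \eqref{KKT} if $\sigma<(4-2\rho)/L$.
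\end{prop}

\section{A Data-Dependent Threshold}\label{thr}

Let $\cP$ be the orthogonal projection onto $\ker\cA$, and let $\cP^\perp:=\cI-\cP$. We write $x=x_0+x_1+x_2$ according to the orthogonal decomposition of $\cX$ into
$$
\cX_0:=\ker\cA\cap\ker\cQ,\qquad\cX_1:=\ker\cA\cap\cX_0^\perp,\qquad\cX_2:=(\ker\cA)^\perp .
$$
The corresponding blocks of $\cQ$ are denoted by $\cQ_{ij}$. Note that $\cQ_{11}\succ0$. Put
$$
\kappa:=\frac{2-\rho}{\rho},\qquad \varphi(t):=(\kappa-t)\big(1+\sqrt{1+t^2}\big)-t^2 .
$$
Our condition on $\sigma$ is
\begin{equation}\label{cond}
\boxed{\ \sigma^2\cQ_{12}\cQ_{12}^*\ \prec\ 4t^2\,\cI+2\rho\sigma\,\varphi(t)\,\cQ_{11}\quad\text{on }\cX_1,\ \text{ for all }t\in[0,\kappa].\ }
\end{equation}
It is void if $\cX_1=\{0\}$. Let $\sigma_*$ be the supremum of all $\sigma>0$ satisfying \eqref{cond}. Let $\bar\sigma$ be the corresponding supremum when only $t=0$ and $t=\kappa$ are imposed.

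For a unit vector $\xi\in\cX_1$ we set
\begin{equation}\label{alphaeta}
\alpha:=\tfrac12\rho\sigma\langle\xi,\cQ\xi\rangle>0,\qquad a:=2\alpha/\rho=(1+\kappa)\alpha,\qquad\eta:=\sigma\|\cP^\perp\cQ\xi\| .
\end{equation}
Then \eqref{cond} says that $\eta^2<\Phi(\alpha)$ for every such $\xi$, where
$$
\ell_t(\alpha):=4(1-\alpha)t^2+4\alpha(\kappa-t)\big(1+\sqrt{1+t^2}\big),\qquad\Phi(\alpha):=\min_{0\le t\le\kappa}\ell_t(\alpha).
$$
We have $\ell_0(\alpha)=8\kappa\alpha$ and $\ell_\kappa(\alpha)=4\kappa^2(1-\alpha)$. The function $\Phi$ is concave, vanishes at $0$ and $1$, and is positive exactly on $(0,1)$.

\begin{prop}\label{compare}
Condition \eqref{cond} holds if and only if $\sigma<\sigma_*$, and its restriction to $t\in\{0,\kappa\}$ holds if and only if $\sigma<\bar\sigma$. Moreover:
\begin{enumerate}
\item[(a)] $\frac34\bar\sigma\le\sigma_*\le\bar\sigma$.
\item[(b)] $\sigma_*\ge(4-2\rho)/L$. The inequality is strict if $\rho<1$, and also if $\rho>1$ and $\cQ\succ0$.
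\item[(c)] If $\cQ_{12}=0$ and $\cX_1\ne\{0\}$, then $\sigma_*=\bar\sigma=2/(\rho\lambda_{\max}(\cQ_{11}))$.
\end{enumerate}
\end{prop}

\begin{proof}
The inequality $\eta^2<\ell_t(\alpha)$ reads
$\sigma\|\cP^\perp\cQ\xi\|^2-4t^2/\sigma<2\rho\varphi(t)\langle\xi,\cQ\xi\rangle$.
Its left side is nondecreasing in $\sigma$, and $(\xi,t)$ ranges over a compact set. This gives the first assertion.

(a) Let $\sigma<\bar\sigma$. Then $0<\alpha<1$, and
$$
\ell_t(\alpha)\ge(t/\kappa)^2\ell_\kappa(\alpha)+(1-t/\kappa)\ell_0(\alpha)\ge\tfrac34\min\{\ell_0(\alpha),\ell_\kappa(\alpha)\}>\tfrac34\eta^2 .
$$
Hence $\ell_t(\frac34\alpha)\ge\frac34\ell_t(\alpha)>(\frac34\eta)^2$, so $\frac34\sigma$ satisfies \eqref{cond}.

(b) Let $\sigma L\le4-2\rho=4\kappa/(1+\kappa)$. Then $a^2+\eta^2\le\sigma^2\|\cQ\xi\|^2\le\sigma La\le4\kappa\alpha$, so
$$
\ell_t(\alpha)-\eta^2\ge4(1-\alpha)t^2+8\alpha(\kappa-t)+a^2-4\kappa\alpha=(a-2t)^2+4\alpha(\kappa-t)(1+t)\ge0 .
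$$
The left side can vanish only if $\sigma L=4-2\rho$, $a=2\kappa$ and $\|\cQ\xi\|^2=L\langle\xi,\cQ\xi\rangle$. The first two equations give $\langle\xi,\cQ\xi\rangle=L/\rho$, so $\rho\ge1$. If $\cQ\succ0$, the third gives $\cQ\xi=L\xi$, so $\rho=1$.

(c) Here $\eta=0$, and both conditions reduce to $\alpha<1$ for all $\xi$.
\end{proof}

\begin{rem}
The threshold does not involve $\cQ_{22}$, so its ratio to the bound of Proposition \ref{known} is unbounded for each fixed $\rho$. For the nearest correlation matrix problem with weights $W_{ij}$, we have $\cQ(X)=W\circ W\circ X$ and $\cA(X)=\operatorname{diag}(X)$. Part (c) gives $\sigma_*=2/(\rho\max_{i\ne j}W_{ij}^2)$, against $(4-2\rho)/\max_{i,j}W_{ij}^2$. At $\rho=1.9$ the gain exceeds a factor of five for every choice of weights.

On the other hand, the case $t=0$ of \eqref{cond} is $\sigma\lambda_{\max}(\cQ_{12}^*\cQ_{11}^{-1}\cQ_{12})<4(2-\rho)$. Thus $\sigma_*$ may stay bounded while the reduced Hessian $\cQ_{11}$ tends to zero.
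\end{rem}

\section{A Frequency-Domain Perspective}\label{freq}

\subsection{The Transfer Function}

If $b=0$ and $c=0$, or after a KKT point has been subtracted, the first relation in \eqref{rec} becomes
\begin{equation}\label{lin}
u^{k+1}=u^k-\rho\big(\cP^\perp x^k+\cP v^k+\sigma\cP\cQ x^k\big),\qquad u^k=x^k+v^k .
\end{equation}
Let $\zeta\in\mathbb C$, and suppose that $\lambda:=(\zeta-1)/\rho\notin\{0,-1\}$. The sequence $(\zeta^kx,\zeta^kv)$ solves \eqref{lin} if and only if $v=-Gx$, where
$$
G:=\frac{\cP(\lambda\cI+\sigma\cQ)}{1+\lambda}+\frac{1+\lambda}{\lambda}\,\cP^\perp .
$$
Put $G_1=G_1(\alpha):=(\lambda+2\alpha/\rho)/(1+\lambda)$ and $G_2:=(1+\lambda)/\lambda$. For $x\in\cX_{\mathbb C}$, with $\alpha$ computed from $\xi=x_1/\|x_1\|$ when $x_1\ne0$, we have
\begin{equation}\label{form}
x^*Gx=G_1(0)\|x_0\|^2+G_1(\alpha)\|x_1\|^2+\frac{\sigma x_1^*\cQ x_2}{1+\lambda}+G_2\|x_2\|^2 .
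\end{equation}

In the rest of this section $\zeta=e^{i\omega}$, so that $|1+\lambda|$ lies between two positive constants. Unless stated otherwise, $\omega\in(0,\pi)$. We write
$$
s:=\sin^2(\omega/2),\qquad\tau:=\cot(\omega/2),\qquad Y:=\tfrac\kappa2\sin\omega=\kappa s\tau .
$$
Since $1/\lambda=-\frac\rho2(1+i\tau)$, we get
\begin{equation}\label{G12}
G_2=\tfrac\rho2(\kappa-i\tau),\qquad G_1G_2=1-\alpha-i\alpha\tau,\qquad|1+\lambda|^2G_1=\tfrac{2s}\rho(\kappa+i\tau)(1-\alpha-i\alpha\tau).
\end{equation}
Let $N=X+iY$ with $X\ge1$. This is a positive multiple of $\tau+in$, where $n:=\kappa(1-s)/X\in(0,\kappa)$. By \eqref{G12}, both $\re(NG_1)$ and $\re(NG_2)$ are positive for $\alpha\in[0,1]$, and
\begin{equation}\label{Lam}
\Lambda:=\frac{4|1+\lambda|^2\re(NG_1)\re(NG_2)}{|N|^2}
=\frac{4\tau^2(\kappa+n)\big[(1-\alpha)(\kappa-n)+\alpha(\tau^2+\kappa n)\big]}{(1+\tau^2)(\tau^2+n^2)} .
\end{equation}
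In view of \eqref{form}, $\Lambda$ measures how large $\eta^2$ may be if $\re(Nx^*Gx)$ is to remain nonnegative.

We now match frequencies with the parameter $t$ in \eqref{cond}. Put $\beta:=\sqrt{1+\kappa^2}$ and, for $t\in(0,\kappa)$,
$$
p:=\sqrt{1+t^2},\qquad\gamma:=\frac{1+p}t=\frac t{p-1},\qquad m:=\frac{\kappa-t}p,\qquad r:=\frac{1+\kappa t}p .
$$
Direct calculation gives $m^2+r^2=\beta^2$ and
\begin{gather}
\kappa+m=t(1+\gamma m),\qquad\gamma(\kappa-m)=t(\gamma+m)=1+r,\qquad\gamma+\kappa=p(\gamma+m),\label{ids}\\
\frac{\rd r}{\rd t}=\frac m{p^2},\qquad\frac{\rd m}{\rd t}=-\frac r{p^2},\qquad\frac{\rd\gamma}{\rd t}=-\frac\gamma{pt}.\label{ders}
\end{gather}
Thus $1<r<\beta$, and $\gamma m$ decreases strictly from $\infty$ to $0$. The equation
\begin{equation}\label{match}
\tau^2=\gamma m
\end{equation}
therefore defines a smooth bijection between $\omega\in(0,\pi)$ and $t\in(0,\kappa)$. We use it to regard $t,p,\gamma,m,r$ as functions of $\omega$. With $\mu:=m/\kappa\in(0,1)$, \eqref{ids} yields
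\begin{equation}\label{smu}
s=\frac1{1+\gamma m}=\frac{1-\mu}{1+\mu r},\qquad1+rs=\frac{1-s}\mu .
\end{equation}

\begin{lem}\label{phase}
Let $\alpha\in[0,1]$. If $X=1+rs$, then $n=m$ and $\Lambda=\ell_t(\alpha)$. Moreover, $\Lambda\ge\Phi(\alpha)$ whenever
\begin{equation}\label{window}
1+rs\le X\le\max\{1+rs,\ \kappa^2s\}.
\end{equation}
\end{lem}

\begin{proof}
If $X=1+rs$, then $n=m$ by \eqref{smu}. Substituting \eqref{match} and \eqref{ids} into \eqref{Lam} gives
$$
\Lambda=\frac{4\gamma(\kappa+m)\big[(1-\alpha)(\kappa-m)+\alpha m(\gamma+\kappa)\big]}{(1+\gamma m)(\gamma+m)}
=4\gamma t\Big[(1-\alpha)\frac t\gamma+\alpha mp\Big]=\ell_t(\alpha).
$$
Now suppose that $\kappa^2s>1+rs$. For $X=\kappa^2s$ we have $n=\tau^2/\kappa$, and \eqref{Lam} becomes
$$
\Lambda=s\,\ell_\kappa(\alpha)+(1-s)\big(8\kappa\alpha-4(1-\alpha)\big).
$$
This expression is affine in $s$, and it is at least $\Phi(\alpha)$ at $s=1$. Since $1+rs-\kappa^2s\to1$ as $\omega\to0$, there is a smaller frequency at which $\kappa^2s=1+rs$. There the expression is at least $\Phi(\alpha)$ by the first part. So it is at least $\Phi(\alpha)$ at the given frequency as well.

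Finally, the function $X\mapsto2|1+\lambda|\sqrt{\re(NG_1)\re(NG_2)}-\sqrt{\Phi(\alpha)}\,|N|$ is concave on $[1,\infty)$. It is nonnegative at both ends of \eqref{window}, hence also between them.
\end{proof}

\subsection{Construction of the Multiplier}

We need a function whose phase is permitted by Lemma \ref{phase} and whose Fourier coefficients of nonzero index are nonpositive. We start from
$$
M_0:=1+\beta s+iY=1+\frac\beta2-\frac{\beta-\kappa}4e^{i\omega}-\frac{\beta+\kappa}4e^{-i\omega}.
$$
Its coefficients have the right signs, $M_0(0)=1$ and $1/M_0\in\cW_+$. However, its real part exceeds $1+rs$ by $d:=(\beta-r)s$. Put
$$
Z:=\re\frac1{M_0}=\frac{1+\beta s}{1+(2\beta+\kappa^2)s+s^2},\qquad\delta:=\frac{\beta-1}{\beta+1},\qquad\psi:=\frac{\delta\kappa\omega}2 .
$$
The next lemma shows that the required correction is small, uniformly in $\rho$.

\begin{lem}\label{small}
We have $dZ\le\frac1{12}$. The function $\Theta_*:=Yd/(1-dZ)$ satisfies
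$$
0\le\Theta_*\le0.22\,\psi,\qquad|\rd\Theta_*/\rd\psi|\le0.75 .
$$
Furthermore, $1+\beta s\le\kappa^2s$ whenever $\psi>1$.
\end{lem}

\begin{proof}
\emph{Step 1: $d\le\delta/5$ and $ds\le\delta/10$.} By \eqref{smu} and $\kappa^2=\delta(\beta+1)^2$,
\begin{equation}\label{dform}
d=\frac{\delta(\beta+1)^2\mu^2(1-\mu)}{(\beta+r)(1+\mu r)} .
\end{equation}
Let $\nu:=\sqrt{1-\mu^2}$, so that $r^2=\beta^2\nu^2+\mu^2=1+\kappa^2\nu^2$. Then $r\ge1+\nu^2(\beta-1)$ by Jensen's inequality, and $\beta r\ge1+\kappa^2\nu$ by the Cauchy--Schwarz inequality. Hence
$$
(\beta+r)(1+\mu r)\ge2(1+\mu)+(2-\mu^2)(\beta-1)+\mu(\nu+\nu^2)\kappa^2 .
$$
We compare this term by term with $(\beta+1)^2=4+2(\beta-1)+\kappa^2$, using
$$
1+\mu\ge10\mu^2(1-\mu),\qquad2-\mu^2\ge10\mu^2(1-\mu),\qquad\nu+\nu^2\ge5\mu(1-\mu).
$$
The first inequality follows from $10\mu^2(1-\mu)\le\min\{\frac52\mu,\frac{40}{27}\}$. The second follows from $11\mu^2-10\mu^3\le\frac{1331}{675}<2$. For the third, the first gives $\nu\ge3\mu(1-\mu)$, while $\nu^2\ge2\mu(1-\mu)$. Thus the denominator in \eqref{dform} is at least $5\mu^2(1-\mu)(\beta+1)^2$, and $d\le\delta/5$.

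Next, $r\ge\beta\nu$ and $2\mu\nu\le1$ give $(1+\mu r)^2\ge2\mu\nu(\beta+1)$. Since $r\ge1$, $\nu^2\ge1-\mu$ and $\mu^2(1-\mu)^3\le\frac{108}{3125}<\frac1{25}$, we obtain
$$
ds\le\frac{\delta\mu(1-\mu)^2}{2\nu}\le\frac\delta2\,\mu(1-\mu)^{3/2}\le\frac\delta{10}.
$$

\emph{Step 2: $dZ\le1/12$.} From $d\le\delta/5$ and $d\le(\beta-1)s$,
$$
12d(1+\beta s)\le1+36d^2+12d\beta s\le1+\tfrac{12}5\delta(4\beta-3)s .
$$
It remains to check that $\frac{12}5\delta(4\beta-3)\le2\beta+\kappa^2$. With $\beta=1+l$ this reads $l(5l^2-18l+38)+20\ge0$, which holds for $l\ge0$.

\emph{Step 3: the bounds on $\Theta_*$.} Let $\tilde d:=d/(1-dZ)$, so that $\tilde d\le\frac{12}{11}d\le\frac{12}{55}\delta$. Since $Y\le\kappa\omega/2$, we get $\Theta_*\le\frac{12}{55}\psi\le0.22\psi$.

For a positive function $f$, write
$$
\cE f:=s(1-s)\frac{\rd\log f}{\rd s}=-\frac{\rd\log f}{\rd\log\tau^2}.
$$
By \eqref{ders} and \eqref{match},
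$$
\cE d=1-s-\frac{\beta+r}{r+mp/t}\in[-1-s,\ 1-s],
$$
where we used $\beta\le r+m$ and $p>t$. For the numerator and the denominator of $Z$, the logarithmic derivatives with respect to $\log s$ satisfy
$$
0\le\frac{\beta s}{1+\beta s}\le\frac{(2\beta+\kappa^2)s+2s^2}{1+(2\beta+\kappa^2)s+s^2}\le1 .
$$
Hence $\cE Z\in[-(1-s),0]$, and by Step 2,
$$
\cE\tilde d=\frac{\cE d+dZ\,\cE Z}{1-dZ}\in\Big[-\frac{13}{11}-s,\ \frac{12}{11}\Big].
$$
Since $\rd\Theta_*/\rd\psi=(\tilde d/\delta)(1-2s+2\cE\tilde d)$, Step 1 gives
$$
-0.75<-\frac{12}{11}\Big(\frac{15}{11}\cdot\frac15+\frac4{10}\Big)\le\frac{\rd\Theta_*}{\rd\psi}\le\frac{12}{55}\cdot\frac{35}{11}<0.75 .
$$

\emph{Step 4: the case $\psi>1$.} Here $(\beta-1)^3/(\beta+1)=\delta^2\kappa^2>4/\omega^2>1/3$, so $\beta>2$. The function $\csc^2x-x^{-2}$ increases on $(0,\pi/2]$, where it is therefore at most $1-4/\pi^2<2/3$. Consequently,
$$
\frac1s<\delta^2\kappa^2+\frac23\le\delta^2\kappa^2+\frac{\beta(3\beta-5)}{\beta+1}=\kappa^2-\beta,
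$$
which is the last assertion.
\end{proof}

\begin{lem}\label{mult}
There is a function $M_1$ in the periodic Sobolev space $H^1$, depending only on $\rho$, with the following properties. Its Fourier coefficients are real, those of nonzero index are nonpositive, and $M_1(0)>0$. On $(0,\pi)$ it has the form $M_1=R\,(X+iY)$, where $R$ lies between two positive constants and $X\le1+\beta$ satisfies \eqref{window}.
\end{lem}

\begin{proof}
Define $\Theta:=\min\{\Theta_*,\max\{0.97-0.75\psi,0\}\}$ on $(0,\pi)$. It tends to zero at both endpoints, so it extends to an odd, $2\pi$-periodic Lipschitz function. By Lemma \ref{small}, $\Theta=\Theta_*$ for $\psi\le1$. As a function of $\psi$, it has slope at most $0.75$ in absolute value, and it lies under a triangle with height $0.22$ and base $[0,\frac{97}{75}]$. The right side of \eqref{carlson} is invariant under rescaling of the variable, so
$$
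\Big(\sum_j|\Theta_j|\Big)^2\le2\Big(\frac{0.22^2}3\cdot\frac{97}{75}\Big)^{1/2}\Big(0.75^2\cdot\frac{97}{75}\Big)^{1/2}=\frac{0.4268}{\sqrt3}<\frac14 .
$$
Put
$$
\Theta^\sharp:=\sum_j|\Theta_j|e^{ij\omega},\qquad F:=\frac{\Theta^\sharp}{|M_0|^2},\qquad E:=\frac F{1-F}.
$$
Then $F\in\cW_+$ is real with $F(0)<\frac12$. Hence $E\in\cW_+$ is real with $|E|\le E(0)<1$. We define
$$
M_1:=(1-E)\Big(M_0+\frac{i\Theta}{\overline{M_0}}\Big).
$$
The space $H^1$ contains $\Theta$ and $\Theta^\sharp$, and it is closed under products and under reciprocals of nowhere vanishing functions. So $M_1\in H^1$. Also, $M_1(0)=1-E(0)>0$. From $E|M_0|^2=(1+E)\Theta^\sharp$ we get
$$
M_0-M_1=\frac{(\Theta^\sharp-i\Theta)+E(\Theta^\sharp+i\Theta)}{\overline{M_0}} .
$$
Since $\Theta$ is real and odd, $i\Theta$ has real coefficients, and so $\Theta^\sharp\pm i\Theta\in\cW_+$. Thus $M_0-M_1\in\cW_+$, which gives the signs of the coefficients of $M_1$.

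For $\omega\in(0,\pi)$ we have $0\le\Theta\le\Theta_*$, so $\Theta=Yd'/(1-d'Z)$ for a unique $d'\in[0,d]$. Then
$$
(M_0-d')\overline{M_0}=(1-d'Z)\big(|M_0|^2+i\Theta\big).
$$
Hence $M_1=R(X+iY)$ with $R=(1-E)/(1-d'Z)\in[1-E(0),\frac{24}{11}]$ and $X=1+\beta s-d'$. If $\psi\le1$, then $d'=d$ and $X=1+rs$. If $\psi>1$, then $1+rs\le X\le1+\beta s\le\kappa^2s$. In both cases \eqref{window} holds.
\end{proof}

From now on, $C$ and $\varepsilon$ denote positive constants that depend only on $\cA,\cQ,\sigma,\rho$. They may change from line to line.

\begin{prop}\label{fdi}
Let $\sigma<\sigma_*$. There are numbers $h_j\ge0$, $j\in\mathbb Z$, with $\sum_jh_j<1$ and $\sum_jj^2h_j^2<\infty$, such that $M:=1-\sum_jh_je^{ij\omega}$ satisfies $|\im M|\le C|\sin\omega|$ and
\begin{equation}\label{pos}
\re(Mx^*Gx)\ge\varepsilon\big(s\|x_0\|^2+\|x_1\|^2+\|x_2\|^2\big),\qquad x\in\cX_{\mathbb C},\quad0<|\omega|<\pi .
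\end{equation}
\end{prop}

\begin{proof}
By conjugation it suffices to treat $\omega\in(0,\pi)$. By \eqref{cond} and compactness, there is $\varrho\in(0,1)$ such that $\eta^2\le\varrho^2\Phi(\alpha)$ and $\Phi(\alpha)\ge\varepsilon$ for all unit vectors of $\cX_1$. The same holds for complex unit vectors. Indeed, their pairs $(\alpha,\eta^2)$ are convex combinations of those of the normalized real and imaginary parts, and $\Phi$ is concave.

Take $N=X+iY$ from Lemma \ref{mult}, and let $A_1:=\re(NG_1(\alpha))$ and $A_2:=\re(NG_2)$. The number $A_2=\frac{\rho\kappa}2(X+1-s)$ lies between two positive constants. Lemma \ref{phase} gives $\Lambda\ge\Phi(\alpha)$. It follows that $A_1\ge\varepsilon$ and
$$
\Big|\frac{N\sigma x_1^*\cQ x_2}{1+\lambda}\Big|\le\frac{|N|\eta}{|1+\lambda|}\|x_1\|\|x_2\|\le2\varrho\sqrt{A_1A_2}\,\|x_1\|\|x_2\| .
$$
Since $\re(NG_1(0))\ge0$, \eqref{form} yields $\re(M_1x^*Gx)\ge\varepsilon(\|x_1\|^2+\|x_2\|^2)$.

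Moreover, $\re G_2>0$ and $\re G_1(0)=2\kappa/(\rho(\kappa^2+\tau^2))\ge2\kappa s/(\rho\beta^2)$. Hence
$$
\re(x^*Gx)\ge\varepsilon s\|x_0\|^2-C\big(\|x_1\|^2+\|x_2\|^2\big).
$$
We obtain $M$ by adding a small positive constant to $M_1$ and dividing the sum by its zeroth Fourier coefficient, which is positive.
\end{proof}

\section{Convergence and Sharpness}\label{main}

We first turn \eqref{pos} into an estimate for the iterates. The function $G$ may have a pole at $\zeta=1$ and $\partial\theta^*$ is multivalued, so we give the argument in full.

\begin{prop}\label{est}
Let $\sigma<\sigma_*$, and let $\bar u$ be a fixed point of $\Gamma$. Then, for all $k\ge1$,
\begin{equation}\label{key}
\sup_{j\ge k}\|u^j-\bar u\|^2+\sum_{j\ge k}\|u^{j+1}-u^j\|^2\le C\|u^k-\bar u\|^2 .
\end{equation}
\end{prop}

\begin{proof}
Let $\bar x:=\cJ(\bar u)$ and $\bar v:=\bar u-\bar x$. Subtract these vectors from $x^j$ and $v^j$, and renumber the sequence so that the given index becomes $0$. Then \eqref{lin} holds, and $v^k\in\partial g(x^k)$ for all $k\ge0$, where
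$$
g(x):=\sigma\theta^*(\bar x+x)-\sigma\theta^*(\bar x)-\langle\bar v,x\rangle .
$$
Both $g$ and $g^*$ are nonnegative. Below, $\|\cdot\|_2$ is the $\ell^2$ norm of a sequence and $(\Delta x)^k:=x^k-x^{k-1}$.

\emph{Step 1: a consequence of convexity.} Fix $K\ge0$, and let $I:=\{0,\ldots,K\}$ and $J:=\{K+1,K+2,\ldots\}$. The nonnegative matrix $T:=(h_{k-l})_{k,l\ge0}$ has row and column sums at most $\sum_jh_j<1$. Define a summable sequence $\tilde x$ by
$$
\tilde x^k:=0\ \ (k<0),\qquad\tilde x^I:=x^I,\qquad\tilde x^J:=(\cI-T_{JJ})^{-1}T_{JI}\,x^I,
$$
and let $f^k:=\tilde x^k-\sum_jh_j\tilde x^{k-j}$ for $k\in\mathbb Z$. Then $f^J=0$ and $f^I=(\cI-B)x^I$, where
$$
B:=T_{II}+T_{IJ}(\cI-T_{JJ})^{-1}T_{JI}
$$
has nonnegative entries. From $T_{JI}\mathbf 1\le(\cI-T_{JJ})\mathbf 1$ we get $B\mathbf 1\le T_{II}\mathbf 1+T_{IJ}\mathbf 1\le\mathbf 1$. In the same way, $B^\top\mathbf 1\le\mathbf 1$. By the Fenchel--Young inequality,
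$$
\sum_{k,l\in I}B_{kl}\langle v^k,x^l\rangle\le\sum_{k\in I}\big(g^*(v^k)+g(x^k)\big)=\sum_{k\in I}\langle v^k,x^k\rangle .
$$
That is,
\begin{equation}\label{s1}
\sum_{k\in I}\langle v^k,f^k\rangle\ge0 .
\end{equation}

\emph{Step 2: the response to $\tilde x$.} Let $\tilde v$ be the sequence that vanishes for $k<0$ and for which $(\tilde x,\tilde v)$ satisfies \eqref{lin} on $\mathbb Z$. By linearity,
\begin{equation}\label{split}
v^k=\tilde v^k+(1-\rho)^k\cP u^0+\cP^\perp u^0,\qquad k\in I .
\end{equation}
Let $\hat x(\omega):=\sum_k\tilde x^ke^{-ik\omega}$, so that the transform of $f$ is $\overline M\hat x$. Since $|1-\rho|<1$, the sequence $\cP\tilde v$ is summable, and its transform is $-\cP G\hat x$.

The remaining component is $\tilde v_2^k=-\tilde x_2^k-\rho\sum_{l<k}\tilde x_2^l$. Hence $\sum_k\langle\tilde v_2^k,f^k\rangle=-S_0-\rho\sum_{j\ge1}S_j$, where
$$
S_j:=\sum_k\langle\tilde x_2^{k-j},f^k\rangle=\frac1{2\pi}\int_{-\pi}^\pi Me^{-ij\omega}\|\hat x_2\|^2\,\rd\omega .
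$$
The sequence $(S_j)$ is summable, with sum $M(0)\|\hat x_2(0)\|^2$. We also have
$$
S_j-S_{-j}=\frac1\pi\int_{-\pi}^\pi\sin(j\omega)\im M\,\|\hat x_2\|^2\,\rd\omega,\qquad
\sum_{j=1}^l\sin(j\omega)=\frac\tau2-\frac{\cos((l+\frac12)\omega)}{2\sin(\omega/2)} .
$$
As $\im M/\sin(\omega/2)$ is bounded, the Riemann--Lebesgue lemma gives
$$
\sum_{j\ge1}S_j=\frac12M(0)\|\hat x_2(0)\|^2+\frac1{4\pi}\int_{-\pi}^\pi(\tau\im M-\re M)\|\hat x_2\|^2\,\rd\omega .
$$
Note that $\re M+\frac\rho2(\tau\im M-\re M)=\re(MG_2)$, and that $\langle\tilde v^k,f^k\rangle=0$ for $k\notin I$. Adding Parseval's identity for $\cP\tilde v$ and using \eqref{pos}, we obtain
\begin{equation}\label{s2}
\sum_{k\in I}\langle\tilde v^k,f^k\rangle=-\frac1{2\pi}\int_{-\pi}^\pi\re(M\hat x^*G\hat x)\,\rd\omega-\frac\rho2M(0)\|\hat x_2(0)\|^2\le-\varepsilon D^2,
\end{equation}
where
$$
D^2:=\|\Delta\tilde x_0\|_2^2+\|\tilde x_1\|_2^2+\|\tilde x_2\|_2^2+\|\hat x_2(0)\|^2 .
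$$

\emph{Step 3: the initial state.} Put $\bar h_j:=\sum_{l>j}h_l$ for $j\ge0$ and $\bar h_j:=-\sum_{l\le j}h_l$ for $j<0$. Then $\bar h\in\ell^2$ by Hardy's inequality, and
$$
f=M(0)\tilde x+\bar h*\Delta\tilde x .
$$
Since $\|\Delta\tilde x\|_2\le2D$ and $\tilde x$ vanishes at negative indices, we have $\|f^k\|\le C\sqrt{k+1}\,D$ for $k\ge0$. Telescoping gives
$$
\sum_{k\ge0}f_2^k=M(0)\hat x_2(0)-\sum_j\bar h_j\tilde x_2^{-1-j},
$$
and the norm of this vector is at most $CD$. Thus the last two terms of \eqref{split} contribute at most $C\|u^0\|D$ to the sum in \eqref{s1}. Together with \eqref{s2}, this yields $D\le C\|u^0\|$. The constant does not depend on $K$, so
\begin{equation}\label{s3}
\sum_{k\ge0}\big(\|x^{k+1}-x^k\|^2+\|x_1^k\|^2+\|x_2^k\|^2\big)\le C\|u^0\|^2 .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{lin},
$$
\cP v^{k+1}=(1-\rho)\cP v^k-\cP(x^{k+1}-x^k)-\rho\sigma\cP\cQ(x_1^k+x_2^k).
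$$
Also $\langle x^k,v^k\rangle\ge0$, and in particular $\|v^0\|\le\|u^0\|$. Hence \eqref{s3} gives $\sum_k\|\cP v^k\|^2\le C\|u^0\|^2$. Then \eqref{lin} gives $\sum_k\|u^{k+1}-u^k\|^2\le C\|u^0\|^2$. Finally,
$$
\tfrac1\rho\langle u^k,u^k-u^{k+1}\rangle=\langle x^k,v^k\rangle+\|x_2^k\|^2+\|\cP v^k\|^2+\sigma\langle x_1^k+v_1^k,\cQ(x_1^k+x_2^k)\rangle .
$$
Therefore $\|u^{k+1}\|^2\le\|u^k\|^2+C(\|x_1^k\|^2+\|x_2^k\|^2+\|\cP v^k\|^2)$. Summation over $k$ completes the proof.
\end{proof}

We can now prove the main theorem. By $q$ \emph{copies} of $(\cA,\cQ)$ we mean the block diagonal operators $\cA\oplus\cdots\oplus\cA$ and $\cQ\oplus\cdots\oplus\cQ$ on $\cX^q$. The nonsmooth term may couple the copies arbitrarily.

\begin{thm}\label{thm}
Let $\cA$ be surjective, $\cQ\succeq0$ and $\rho\in(0,2)$, and let $\sigma_*$ be the threshold defined by \eqref{cond}.
\begin{enumerate}
\item[(a)] Let $0<\sigma<\sigma_*$. For all $\theta,b,c$ satisfying Assumption \ref{ass} and every starting point, the sequence $\{(w^k,y^k,z^k,x^k)\}$ of Algorithm \ref{alg} converges to a solution of \eqref{KKT}. In particular, $\{x^k\}$ converges to a solution of \eqref{P} and $\{(w^k,y^k,z^k)\}$ to a solution of \eqref{D}. The same holds for any number of copies of $(\cA,\cQ)$.
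\item[(b)] Let $\sigma\ge\sigma_*$. For two copies of $(\cA,\cQ)$ with $b=0$ and $c=0$, there are a linear subspace $V$ and a starting point such that $\{x^k\}$ does not converge when $\theta^*=\iota_V$.
\item[(c)] If $\sigma\ge\bar\sigma$, and in particular if $\sigma\ge\frac43\sigma_*$, then the conclusion of (b) holds for $(\cA,\cQ)$ itself.
\end{enumerate}
The problems in (b) and (c) satisfy Assumption \ref{ass}, since the origin solves \eqref{KKT}.
\end{thm}

\begin{proof}
(a) By \eqref{key}, the sequence $\{u^k\}$ is bounded and $u^k-\Gamma(u^k)\to0$. So it has a cluster point $u^\infty$, which is a fixed point of $\Gamma$. Applying \eqref{key} with $\bar u=u^\infty$ along the convergent subsequence shows that $u^k\to u^\infty$. Hence $x^k=\cJ(u^k)$, $z^k=(x^k-u^k)/\sigma$ and $w^k$ converge. So does $y^{k+1}$, which is an affine function of $(x^k,z^k)$ because $\cA$ is surjective. Passing to the limit in the update of $x^k$ and in the two optimality conditions gives \eqref{KKT}. Replication leaves \eqref{cond} unchanged, which proves the last claim.

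(c) There is a unit vector $\xi\in\cX_1$ with $\eta^2\ge\min\{\ell_0(\alpha),\ell_\kappa(\alpha)\}$, in the notation \eqref{alphaeta}. We find a real $x\ne0$ and a number $\zeta$ with $x^*Gx=0$.

If $\alpha\ge1$, take $x=\xi$ and $\lambda=-a<-1$, so that $\zeta=1-2\alpha\le-1$. Otherwise $\eta>0$, and $\xi':=\sigma\cP^\perp\cQ\xi/\eta$ is a unit vector. For $x=\xi+\chi\xi'$ with $\chi$ real, \eqref{form} shows that $x^*Gx=0$ is equivalent to
\begin{equation}\label{char}
\lambda(\lambda+a+\eta\chi)+\chi^2(1+\lambda)^2=0 .
\end{equation}
If $\eta^2\ge\ell_\kappa(\alpha)$, take $\zeta=-1$. Then \eqref{char} reads $\kappa^2(\rho\chi)^2-2\eta\rho\chi+4(1-\alpha)=0$, which has a real root $\chi$.

If $\eta^2\ge\ell_0(\alpha)=4(2-\rho)a$, take a real root $\chi\neq0$ of $a+\eta\chi+(2-\rho)\chi^2=0$. Then \eqref{char} reads $(1+\chi^2)\lambda^2+\rho\chi^2\lambda+\chi^2=0$. Its roots are nonreal and satisfy $2\re\lambda+\rho|\lambda|^2=0$, so $|\zeta|=1$ and $\zeta\ne1$.

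In each case let $V:=\mathbb Rx$. The sequences $x^k:=\re(\zeta^k)x\in V$ and $v^k:=-\re(\zeta^kGx)\in V^\perp$ satisfy \eqref{rec} with $\theta^*=\iota_V$. As $\dom\theta=V^\perp$, they are generated by Algorithm \ref{alg} from an admissible starting point, and $\{x^k\}$ does not converge.

(b) There is a unit vector $\xi\in\cX_1$ with $\eta^2\ge\Phi(\alpha)$. If the minimum defining $\Phi(\alpha)$ is attained at $t=0$ or $t=\kappa$, or if $\alpha\ge1$, we duplicate the example from (c). Otherwise $0<\alpha<1$, $\eta>0$, and the minimum is attained at some $t\in(0,\kappa)$. The equation $\partial_t\ell_t(\alpha)=0$ reads $2(1-\alpha)=\alpha(\gamma-m)$.

Let $\omega$ correspond to $t$ through \eqref{match}, let $\zeta=e^{i\omega}$, and let $N:=1+rs+iY$. This is a positive multiple of $\tau+im$, and by \eqref{G12},
$$
(\tau+im)^2=m(\gamma-m)+2im\tau=\frac{2m}\alpha(1-\alpha+i\alpha\tau)=\frac{2m}\alpha\,\overline{G_1G_2}.
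$$
Thus $NG_1$ and $NG_2$ have opposite arguments $\pm\vartheta$, with $\cos\vartheta>0$. Consider the function
$$
l\mapsto|1+\lambda|\,|G_1+l^2G_2|/l,\qquad l>0 .
$$
At $l^2=|G_1|/|G_2|$ its value is $2|1+\lambda|\sqrt{|G_1G_2|}\cos\vartheta=\sqrt\Lambda$. By Lemma \ref{phase}, this equals $\sqrt{\Phi(\alpha)}\le\eta$. The function tends to infinity with $l$, so it takes the value $\eta$ at some $l$.

For this $l$, the number $\chi:=-(1+\lambda)(G_1+l^2G_2)/\eta$ has modulus $l$. With $\xi'$ as above, the vector $x:=\xi+\chi\xi'$ satisfies
$$
x^*Gx=G_1+\frac{\eta\chi}{1+\lambda}+|\chi|^2G_2=0 .
$$
Identify $\cX^2$ with $\cX_{\mathbb C}$, endowed with the real inner product $\re(x^*x')$. Two copies of $(\cA,\cQ)$ then become the complex extensions of $\cA$ and $\cQ$. With $V:=\mathbb Cx$, the sequences $x^k:=\zeta^kx\in V$ and $v^k:=-\zeta^kGx\in V^\perp$ satisfy \eqref{rec}, and $\{x^k\}$ does not converge.
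\end{proof}

\begin{rem}
No additional copy is needed for exactness when $\sigma_*=\bar\sigma$, as in Proposition \ref{compare}(c). Nor is one needed when the pair already consists of copies. This is the case for a matrix variable $X$ with at least two columns, $\cQ(X)=QX$ and $\cA(X)=AX$. In all cases, exactness refers to the class of all closed proper convex $\theta$. A particular nonsmooth term, such as the indicator function of the semidefinite cone, may allow a larger $\sigma$.
\end{rem}

\begin{cor}
In the setting of Theorem \ref{thm}(a), $\min_{1\le j\le k}\|u^j-\Gamma(u^j)\|^2=o(1/k)$. If $\theta$ is piecewise linear-quadratic, the iterates converge R-linearly.
\end{cor}

\begin{proof}
By \eqref{key}, the tails $e_k:=\sum_{j\ge k}\|u^{j+1}-u^j\|^2$ tend to zero, which gives the first claim. If $\theta$ is piecewise linear-quadratic, then $\Gamma$ is piecewise affine \cite[Theorem 11.14 and Proposition 12.30]{RW}. By Robinson's theorem on polyhedral multifunctions \cite{Ro}, the distance from $u$ to the fixed point set is at most a constant times $\|u-\Gamma(u)\|$ whenever the latter is small. Taking for $\bar u$ in \eqref{key} a fixed point nearest to $u^k$, we get $e_k\le C'(e_k-e_{k+1})$ for some $C'>1$ and all large $k$. Thus $e_k$ decays geometrically and $\{u^k\}$ converges R-linearly. The other iterates are Lipschitz functions of $u^k$ and $u^{k-1}$.
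\end{proof}

\section{Conclusions}\label{concl}

We have replaced the eigenvalue condition in the convergence theorem of \cite{CCL} by the matrix inequality \eqref{cond}. For every pair $(\cA,\cQ)$ and every relaxation factor, this inequality characterizes convergence over all nonsmooth terms and all numbers of copies, including at the boundary value $\sigma=\sigma_*$. Whenever it fails, the indicator function of a subspace already gives a counterexample. For a single copy with $\sigma_*<\bar\sigma$, we have not determined the behaviour in the interval $[\sigma_*,\bar\sigma)$, whose endpoints differ by a factor of at most $4/3$. The choice of the fastest parameters within the admissible range also remains open.

\end{document}
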